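# A SQUARE-ROOT LIMIT FOR DETERMINISTIC BLOCK METHODS WITH DEPENDENT RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $\nu$ linear systems with one symmetric matrix $A\succeq I$, where each right-hand side is a known nonexpansive function of the preceding solution. In sufficiently large dimension, a deterministic method that multiplies $A$ by a total of $T$ vectors in $R$ parallel rounds needs $RT\ge c\nu^2/\ln^3\nu$ to guarantee a fixed accuracy. This holds for condition number at most 2, with any recycling strategy, and also when exact solves replace products. For bounded condition number, a block iteration attains the bound up to logarithmic factors. Hence, up to such factors, blocks of $p\le\nu$ vectors give a worst-case speedup of $\sqrt p$, against $p$ for independent systems.

**Key words.** deflation, dependent right-hand sides, block methods, lower bounds, parallel-in-time methods

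**AMS subject classifications.** 65F10, 65Y05, 68Q17

## 1. Introduction

Two techniques are commonly used for solving many linear systems with the same matrix. When all right-hand sides are available, block methods [13] treat several systems at once. When each right-hand side depends on earlier solutions, as in implicit time stepping, the systems are solved in turn and information is recycled. Saad, Yeung, Erhel, and Guyomarc'h [15] designed their Deflated-CG algorithm with the second situation in mind. For $\nu$ systems and tolerance $\varepsilon$, their Theorem 4.3 gives $O(\nu\sqrt{\kappa}\ln(1/\varepsilon))$ consecutive matrix-vector products, where $\kappa$ is the deflated condition number. Deflation reduces $\kappa$ but leaves the factor $\nu$.

In this paper we ask how far the factor $\nu$ can be reduced when $p$ products are performed at a time. We assume that $A\succeq I$ and that the dependence is nonexpansive, so errors are not amplified from one system to the next. Our main result, Theorem 4.4, is that a deterministic method with $R$ rounds and $T$ products must satisfy
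$$RT\ge c\,\nu^2/\ln^3\nu$$
in the worst case, provided the dimension is large. Thus a method that needs only $\nu/S$ rounds performs nearly $S$ products per system, even when the condition number is at most 2. The method may store every vector it has seen and may combine vectors from different systems in any way.

Lower bounds for one system are due to Nemirovsky [11] for deterministic methods, and have been extended to randomized methods in [3, 6, 16]. They do not give our result, since each of our systems, taken alone, is solved by $O(\ln(1/\varepsilon))$ products. Parallel lower bounds are known for nonsmooth optimization [12] and for the exact evaluation of nonlinear rational recurrences [8]. Our example is a linear recurrence, and only a rough approximation is required. The loss of efficiency of particular parallel-in-time methods is well documented; see the survey [7]. We know of no published bound that forces superlinear work on all deterministic methods for this problem.

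The proof uses an adaptive adversary, as in [11], and borrows three further devices. These are the slow rotation of a vector by projections [1], the determinant potential used in online row sampling [5], and the binary rebuilding schedule of [2]. The difficulty is that one product can probe all the systems at once. We handle this by building the hard matrix from deflated matrices of the form used in [15].

In the second part of the paper we show that the bound is attained up to logarithmic factors. The algorithm applies acceleration to a splitting of Peaceman–Rachford type [10]. Square-root acceleration is known for waveform relaxation [14] and for monotone equations [4, 9], and we give a self-contained version that allows deflation.

## 2. Systems with dependent right-hand sides

Let $A\in\mathbf R^{n\times n}$ be symmetric with $A\succeq I$. Consider
$$Ax^{(s)}=b^{(s)},\quad s=1,\dots,\nu,\qquad b^{(s)}=f_s(x^{(s-1)})\ \text{ for } s\ge2, \tag{2.1}$$
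where $\|f_s(x)-f_s(y)\|_2\le\|x-y\|_2$. We scale the problem so that $\|b^{(s)}\|_2\le1$ for all $s$. An example is an implicit Euler step for diffusion alternating with a nonexpansive transport or reaction step.

A *block method* knows $b^{(1)}$ and the maps $f_s$. In each *round* it submits a block of vectors $v$, chosen deterministically from the earlier answers. In the *product model* it receives the vectors $Av$, and in the *solve model* it receives the vectors $A^{-1}v$. Arithmetic is exact. Storage and all other computations, including evaluations of the $f_s$, are free. Algorithm 5.3 of [15], without preconditioning, is a method in the product model with one vector per round.

Let $\Omega\succeq0$ be positive definite on a subspace $\mathcal V$ with orthonormal basis $V$. The deflated matrix of [15, equation (2.3)] is
$$B(\Omega,\mathcal V)=\Omega-\Omega V(V^T\Omega V)^{-1}V^T\Omega .$$
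Writing $\|z\|_\Omega^2=z^T\Omega z$, we have
$$z^TB(\Omega,\mathcal V)z=\min_{v\in\mathcal V}\|z-v\|_\Omega^2. \tag{2.2}$$
Hence $B(\Omega,\mathcal V)$ vanishes on $\mathcal V$, lies between $0$ and $\Omega$, and is nondecreasing in $\Omega$.

For $P\succeq0$ define
$$\Phi(\mathcal V,\Omega)=\ln\det(V^T\Omega V),\qquad \Delta(\mathcal V,\Omega,P)=\Phi(\mathcal V,\Omega+P)-\Phi(\mathcal V,\Omega),$$
with $\Phi=0$ when $\mathcal V=\{0\}$. Since
$$\Delta(\mathcal V,\Omega,P)=\ln\det\bigl(I+P^{1/2}V(V^T\Omega V)^{-1}V^TP^{1/2}\bigr),$$
the increment $\Delta$ is nonincreasing in $\Omega$.

## 3. The adversary algorithm

Fix a block method that submits at most $T$ vectors in at most $R$ rounds, where $1\le R\le T$, and returns an approximation $\hat x$ to $x^{(\nu)}$. Set
$$m=R+1,\qquad w=\lfloor \nu/(8m)\rfloor,\qquad \eta=\nu^{-4},\qquad N=2\nu(T+1),\qquad n=\nu N.$$
We assume that $w\ge3200$, which will follow from the hypotheses of Theorem 4.4. We regard $\hat x$ as the only vector of round $m$. Let $\mathcal V_t$ be the span of the vectors of rounds $1,\dots,t$, with $\mathcal V_0=\{0\}$. Let $\Pi_t$ be the orthogonal projector onto $\mathcal V_t^\perp$.

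Partition the identity as $I_n=[J_1,\dots,J_\nu]$ with $J_s\in\mathbf R^{n\times N}$. Let $u_1,\dots,u_m$ be the first $m$ coordinate vectors of $\mathbf R^N$. The right-hand sides are
$$b^{(1)}=J_1y_0,\quad y_0=m^{-1/2}\sum_{q=1}^m u_q,\qquad f_s(x)=J_sJ_{s-1}^Tx. \tag{3.1}$$
The vectors $y_s=J_s^Tx^{(s)}$ then satisfy
$$y_s=(I-D_s)y_{s-1},\qquad D_s=J_s^T(I-A^{-1})J_s. \tag{3.2}$$
The adversary constructs a matrix $D\succeq 0$. It takes $A=I+D$ in the product model and $A^{-1}=I-D$ in the solve model.

The plan is as follows. Each of the $m$ components of $y_0$ is carried by a *token*. Over $w$ consecutive systems, a token can be turned into an unseen direction at a relative loss of order $1/w$. The adversary keeps room for one more turn of every token, and turns a token when this room is about to disappear. Up to logarithmic factors, the method must spend $w$ vectors to force a turn. The average loss per token is therefore about $T/(mw^2)$, which is of order $RT/\nu^2$.

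**Segments and cohorts.** Segment $h$ is the index set $I_h=\{(h-1)w+1,\dots,hw\}$. For a unit vector $u\in\mathbf R^N$ and $h\le 8m$, put
$$P(u,h)=\sum_{s\in I_h}J_suu^TJ_s^T .$$
Token $q\in\{1,\dots,m\}$ has a unit *direction*, initially $u_q$, and a *home* segment. It belongs to *cohort* $\tau$ if it was last turned in round $\tau$. Initially all tokens belong to cohort 0.

Each cohort has its own matrix $\Gamma$ and its own set of *closed* segments. The other segments, among $h=1,2,\dots$, are *open* for that cohort. When cohort $\tau$ is formed, no segment is closed, $\Gamma=\eta\Pi_\tau$, and each of its tokens $q$ receives the home $4(q+\tau)+1$.

Cohort 0 *expires* in round $m$. Cohort $\tau\ge1$ expires in round $\min(m,\tau+2^i)$, where $2^i$ is the largest power of 2 dividing $\tau$. When cohort $\tau$ is treated in round $t$, we write
$$\mathcal V^-=\mathcal V_{t-1}\cap\mathcal V_\tau^\perp,\qquad \mathcal V^+=\mathcal V_t\cap\mathcal V_\tau^\perp .$$

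**Turning a token.** Consider a token with direction $u$ and home $h$ in round $t$. Call $s\in I_h$ *good* if
$$(v^TJ_su)^2\le 2v^T\Gamma v+\sum_{s'\in I_h,\ s'>s}(v^TJ_{s'}u)^2\qquad\text{for all }v\in\mathcal V^-. \tag{3.3}$$
Let $g$ be the number of good indices. Lemma 4.1 shows that $g\ge w/2$.

Choose a unit vector $e\in\mathbf R^N$ orthogonal to all directions used so far and to $J_s^T\mathcal V_t$ for every $s$. This imposes fewer than $m(m+1)+\nu(T+1)\le N$ conditions. For all $s\in I_h$ define
$$\phi_s=\frac{\pi}{2g}\,\#\{\text{good } s'\le s\},\qquad d_s=J_s(e\cos\phi_s-u\sin\phi_s). \tag{3.4}$$
The direction of the token then becomes $e$.

These definitions lead to the following algorithm, which starts from $D=0$ and is run for $t=1,\dots,m$.

**ALGORITHM 3.1.** Round $t$ of the adversary.

1. *Receive the vectors of round $t$ and form $\mathcal V_t$.*
2. *For each cohort $\tau<t$ that did not expire before round $t$, Do:*
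3. &emsp;*Set $P=0$. If the cohort expires now, select all its tokens and go to line 9.*
4. &emsp;*For each token $q$ of the cohort, with direction $u$, let $h'$ be the first open segment after its home, and Do:*
5. &emsp;&emsp;*If $h'>4(q+t+1)$, select the token and call it late.*
6. &emsp;&emsp;*Else if $\Delta(\mathcal V^+,\Gamma+P,P(u,h'))>w/3$, select it, call it exposed, and set $P:=P+P(u,h')$.*
7. &emsp;&emsp;*Else move its home to $h'$.*
8. &emsp;*EndDo*
9. &emsp;*Turn the selected tokens. Set $\Omega=\Gamma+\sum d_sd_s^T$, summing over all vectors (3.4) of these turns.*
10. &emsp;*Set $B=B(\Omega,\mathcal V^-)$, $\ D:=D+B/8$, and $\Gamma:=\Omega-B/2+P+\eta\Pi_\tau$.*
11. &emsp;*Close the homes of the selected tokens and the segments $h'$ of the exposed tokens. Remove the selected tokens from the cohort.*
12. *EndDo*
13. *If $t<m$, form cohort $t$ from all selected tokens, and answer the method using the current $D$.*

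The directions of cohort $\tau$, and all directions chosen later, are orthogonal to $J_s^T\mathcal V_\tau$ for every $s$. By induction, the matrices $\Gamma$, $\Omega$, and $B$ of this cohort vanish on $\mathcal V_\tau$, and $\Gamma\succeq\eta\Pi_\tau$. So the required inverses and logarithms exist.

Moreover, each matrix $B$ of round $t$ vanishes on $\mathcal V_\tau+\mathcal V^-=\mathcal V_{t-1}$. *All answers are therefore consistent with the final $D$.*

## 4. Theoretical considerations

We first show that Algorithm 3.1 does not break down. We then count the turns and estimate their effect on (3.2).

**LEMMA 4.1.** *At the start of round $t$, the following hold in each cohort.*

(a) *The homes are open, and any two are separated by an open segment.*

(b) *The home of token $q$ is at most $4(q+t)\le8m$, and it lies after the segments of all earlier turns of that token.*

(c) *Each home contains at least $w/2$ good indices.*

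*Proof.* Statement (a) holds when the cohort is formed. Suppose it holds at the start of a round, and number the open segments consecutively. A token whose home has number $r$ either moves to $r+1$ or closes at most $r$ and $r+1$. These pairs are disjoint for different tokens, so the new homes are open. If $j$ selected tokens lie between two consecutive remaining tokens, the numbers of the two new homes differ by at least $2(j+1)$. At most $2j$ segments between them become closed. This proves (a).

The bound in (b) is preserved by line 5. A token turned in round $t$ uses a segment $h\le4(q+t)$ and receives the home $4(q+t)+1$. This proves (b).

For (c), we claim that each token satisfies
$$\Delta(\mathcal V^-,2\Gamma,P(u,h))\le w/3. \tag{4.1}$$
In the first round of a cohort, $\mathcal V^-=\{0\}$ and the claim is trivial. In a later round, the token reached its home through line 7. Line 10 gives $2\Gamma_{\rm new}\succeq\Gamma+P$, so (4.1) follows from the monotonicity of $\Delta$.

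Let $V$ be an orthonormal basis of $\mathcal V^-$, and put
$$a_s=V^TJ_su,\qquad G_s=2V^T\Gamma V+\sum_{s'\in I_h,\ s'>s}a_{s'}a_{s'}^T .$$
The left side of (4.1) equals $\sum_{s\in I_h}\ln(1+a_s^TG_s^{-1}a_s)$. An index that is not good has $a_s^TG_s^{-1}a_s>1$. There are thus at most $w/(3\ln2)<w/2$ such indices. ∎

**LEMMA 4.2.** *Let $L=2+\log_2m$. The total number $M$ of turns satisfies*
$$M\le\min\Bigl\{m^2,\ m+\frac{6L^2\,T\ln(4/\eta)}{w}\Bigr\}.$$

*Proof.* A token turns at most once per round, so $M\le m^2$. For the second bound we count the three kinds of turns separately.

*Exposed tokens.* Fix a cohort $\tau$ and a round $t>\tau$ before it expires. Let $p_t=\dim\mathcal V_t-\dim\mathcal V_{t-1}$, and let $E_t$ be the number of its tokens exposed in this round. Since $\Gamma\succeq\eta\Pi_\tau$, taking a Schur complement gives
$$\Phi(\mathcal V^+,\Gamma)\ge\Phi(\mathcal V^-,\Gamma)+p_t\ln\eta .$$
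By line 6,
$$\Phi(\mathcal V^+,\Gamma+P)\ge\Phi(\mathcal V^+,\Gamma)+E_tw/3 .$$
The compression of $B$ to $\mathcal V^+$ has rank at most $p_t$, and $0\preceq B\preceq\Omega+P$. Subtracting $B/2$ from $\Omega+P$ therefore lowers $\Phi(\mathcal V^+,\cdot)$ by at most $p_t\ln2$. As $\Omega\succeq\Gamma$, we obtain
$$\Phi(\mathcal V^+,\Gamma_{\rm new})\ge\Phi(\mathcal V^-,\Gamma)+p_t\ln(\eta/2)+E_tw/3. \tag{4.2}$$

The potential starts at 0. It ends at a value of at most $\sum_tp_t\ln2$, because $\Gamma\preceq2I$ by (4.5) below, whose proof does not use the present lemma. Summing (4.2) over these rounds gives
$$\sum_tE_t\le\frac{3\ln(4/\eta)}{w}\sum_tp_t .$$
A given round $t$ occurs in this sum for at most $L$ cohorts. Indeed, if $2^i$ divides $\tau$ and $\tau<t<\tau+2^i$, then $\tau$ is determined by $t$ and $i$, and $0\le i\le\log_2m$ when $\tau\ge1$. Hence the total number of exposed turns is at most $3LT\ln(4/\eta)/w$.

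*Late tokens.* Suppose that cohort $\tau$ has in all $E$ exposed tokens and $E'$ late tokens. Before its expiry it closes at most $2E+E'$ segments.

Let token $q$ be late in round $\tau+a$. Consider the $4(a+1)$ segments
$$4(q+\tau)+1,\ \dots,\ 4(q+\tau+a+1). \tag{4.3}$$
At most $a$ of them have been homes of this token, and all the others are closed. So at least $3(a+1)$ are closed.

Take the late token with the smallest $q$, discard all late tokens among $q,\dots,q+a$, and repeat. The ranges (4.3) of the tokens taken are disjoint, and each accounts for at most $a+1$ late tokens. Thus $3E'\le2E+E'$, that is, $E'\le E$.

*Expiry.* When a cohort $\tau\ge1$ expires before round $m$, its tokens join a cohort whose index is divisible by a higher power of 2. An exposed or late turn is therefore followed by at most $L-1$ consecutive turns due to expiry. The expiry of cohort 0 causes at most $m$ further turns. Adding these counts proves the lemma. ∎

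We next record the path that each token is meant to follow. Put $\psi_{q,0}=u_q$. If $s$ lies in a segment where token $q$ is turned from $u$ to $e$, put
$$\psi_{q,s}=u\cos\phi_s+e\sin\phi_s,$$
and write $d_{q,s}$ for the vector (3.4). Otherwise put $\psi_{q,s}=\psi_{q,s-1}$. This is well defined by Lemma 4.1(b). Let $Q_s$ be the set of tokens that have a turn in which $s$ is good.

**PROPOSITION 4.3.** *The final matrix satisfies $0\preceq D\preceq I/2$. For every $s$, every $\chi\in\mathrm{span}\{\psi_{1,s},\dots,\psi_{m,s}\}$, and every $y\in\mathbf R^N$,*
$$\chi^TD_s\chi\le\frac{m^2\eta}{4}\|\chi\|_2^2,\qquad \sum_{q\in Q_s}(d_{q,s}^TJ_sy)^2\le60\,y^TD_sy+5m^2\eta\|y\|_2^2 . \tag{4.4}$$

*Proof.* Consider all vectors $d_{q,s}$, together with all vectors $J_su$ that enter a matrix $P$ in line 6. We claim that they are orthonormal and orthogonal to every $J_s\psi_{q,s}$.

Orthogonality is clear for different indices $s$ and for different tokens. For one token and one index, there is at most one vector $d_{q,s}$, and it is orthogonal to $J_s\psi_{q,s}$. Each vector $J_su$ from line 6 uses a different direction $u$, which the token abandoned in a segment preceding $s$. The vectors $d_{q,s}$ and $\psi_{q,s}$ involve only later directions. This proves the claim.

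Let $\Pi$ be the orthogonal projector onto the span of these vectors. By line 10, at the start of any round each cohort satisfies
$$\Gamma\preceq\sum d_sd_s^T+\sum P+m\eta I\preceq2I, \tag{4.5}$$
where the sums run over the earlier rounds of that cohort.

Summing line 10 over the whole life of a cohort shows that its matrices $B/2$ add up to at most $\sum d_sd_s^T+\sum P+m\eta I$. There are $m$ cohorts, so
$$D\preceq(\Pi+m^2\eta I)/4\preceq I/2 .$$
In both models it follows that $\tfrac23D\preceq I-A^{-1}\preceq D$. Since $\Pi J_s\chi=0$, the first inequality of (4.4) holds.

Now let $q\in Q_s$, and take $\Gamma$, $\Omega$, $B$, and $\mathcal V^-$ from the cohort and round of this turn. Write $d=d_{q,s}$, $\Omega'=\Omega-dd^T$, and $z=J_sy$.

The sums in (4.5) are supported on closed segments, whereas $s$ lies in an open one. By Lemma 4.1(a), the other vectors in line 9 belong to indices different from $s$. Hence
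$$\|z\|_{\Omega'}^2\le m\eta\|y\|_2^2 .$$
For $v\in\mathcal V^-$ and $s'$ in the same segment we have $v^Td_{q,s'}=-\sin\phi_{s'}\,v^TJ_{s'}u$, and $\sin\phi_{s'}$ is nondecreasing in $s'$. Multiplying (3.3) by $\sin^2\phi_s$ therefore gives $(d^Tv)^2\le2\|v\|_{\Omega'}^2$.

Take for $v$ the minimizer in (2.2). Then
$$|d^Tz|\le|d^T(z-v)|+\sqrt2\,\|z-v\|_{\Omega'}+\sqrt2\,\|z\|_{\Omega'},$$
and the Cauchy–Schwarz inequality yields
$$(d^Tz)^2\le5\bigl(z^TBz+m\eta\|y\|_2^2\bigr).$$
By Lemma 4.1(a), different tokens of $Q_s$ correspond to different executions of line 10. Their matrices $B$ thus add up to at most $8D\preceq12(I-A^{-1})$. Summing over $Q_s$ completes the proof. ∎

We can now prove the lower bound.

**THEOREM 4.4.** *There is an absolute constant $c>0$ with the following property. Let $\nu\ge3$, $1\le R\le T$, $k\ge0$, and $n\ge k+2\nu^2(T+1)$. Assume that*
$$RT\le c\,\nu^2/\ln^3\nu\qquad\text{or}\qquad R\le c\sqrt\nu .$$
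*Then there are a unit vector $b^{(1)}$ and linear nonexpansive maps $f_s$ such that every deterministic block method with at most $R$ rounds and $T$ vectors, in either model, has*
$$\|\hat x-x^{(\nu)}\|_2\ge1/2$$
*for some symmetric $A$ with $I\preceq A\preceq2I$. This remains true if the method is supplied with a set of $k$ exact eigenvectors of $A$ for its $k$ smallest eigenvalues.*

*Proof.* It suffices to treat $k=0$ and $n=\nu N$. In the general case we append a known identity block to $A$, and this block supplies the eigenvectors.

For small $c$, either assumption gives $w\ge3200$ and $w\ge\nu/(16m)$. Under the first assumption, use the second bound of Lemma 4.2, together with $mw^2\ge\nu^2/(512R)$ and $L^2\ln(4/\eta)=O(\ln^3\nu)$. Under the second assumption, use $M\le m^2$. In both cases, for small $c$,
$$M\le mw/1600. \tag{4.6}$$

By Proposition 4.3, $I\preceq A\preceq2I$ and $0\preceq D_s\preceq I/2$. From (3.2),
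$$\|y_{s-1}\|_2^2-\|y_s\|_2^2\ge\tfrac32\,y_{s-1}^TD_sy_{s-1}.$$
Hence $\|y_s\|_2\le1$, and summing the second inequality of (4.4) gives
$$\sum_{s=1}^\nu\sum_{q\in Q_s}(d_{q,s}^TJ_sy_{s-1})^2\le40+5\nu m^2\eta\le45. \tag{4.7}$$

Let $\theta_{q,s}$ be the angle between $\psi_{q,s-1}$ and $\psi_{q,s}$. It vanishes unless $q\in Q_s$. A turn with $g\ge w/2$ good indices contributes $\pi^2/(4g)\le5/w$ to the sum of the squared angles. Thus
$$\sum_{q,s}\theta_{q,s}^2\le5M/w. \tag{4.8}$$
Define
$$\chi_s=m^{-1/2}\sum_{q=1}^m\Bigl(\prod_{i\le s}\cos\theta_{q,i}\Bigr)\psi_{q,s}.$$
Then $\chi_0=y_0$ and $\|\chi_s\|_2\le1$. For $q\in Q_s$ we have
$$\cos\theta_{q,s}\,\psi_{q,s}-\psi_{q,s-1}=\sin\theta_{q,s}\,J_s^Td_{q,s}.$$
By the Cauchy–Schwarz inequality and (4.6)–(4.8),
$$\sum_{s}\bigl|(\chi_s-\chi_{s-1})^Ty_{s-1}\bigr|\le\Bigl(\frac{45\cdot5M}{mw}\Bigr)^{1/2}\le\frac38 .$$
The first inequality of (4.4) gives
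$$\sum_s|\chi_s^TD_sy_{s-1}|\le\frac{\nu m\sqrt\eta}{2}=\frac m{2\nu}\le\frac18 .$$
Since
$$\chi_s^Ty_s-\chi_{s-1}^Ty_{s-1}=(\chi_s-\chi_{s-1})^Ty_{s-1}-\chi_s^TD_sy_{s-1},$$
we conclude that $\chi_\nu^Ty_\nu\ge1/2$.

Every token is turned in round $m$. So $\chi_\nu$ is a combination of directions chosen in that round, and $J_\nu\chi_\nu$ is orthogonal to $\hat x\in\mathcal V_m$. Therefore
$$\|x^{(\nu)}-\hat x\|_2\ge(J_\nu\chi_\nu)^T(x^{(\nu)}-\hat x)=\chi_\nu^Ty_\nu\ge1/2. \qquad ∎$$

## 5. A deflated block algorithm

We now show that Theorem 4.4 is nearly sharp. Let $1\le p\le\nu$, and divide (2.1) into consecutive windows of at most $p$ systems. Each window is started from the last computed solution of the preceding one.

Within a window, collect the unknowns in a block $X$ and write the equations as $AX_*=F(X_*)$. The first column of $F(X)$ is constant, and column $s$ depends only on column $s-1$ of $X$. Put
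$$\sigma=\frac p{p+1},\qquad \langle X,Y\rangle=\sum_s\sigma^{2(s-1)}(x^{(s)})^Ty^{(s)},\qquad \|X\|^2=\langle X,X\rangle .$$
The weights lie between $1/9$ and 1, and
$$\|F(X)-F(Y)\|\le\sigma\|X-Y\|. \tag{5.1}$$

Both models use the following recurrence.

**LEMMA 5.1.** *Let $C$ be symmetric with $\|C\|_2\le1$, let $0\le\omega\le\rho<1$, and suppose that*
$$(I-\omega C)Z_*=\rho(C-\omega I)Y_* . \tag{5.2}$$
*Let $Z_0=Y_{-1}=0$ and*
$$Z_{j+1}=C(\rho Y_j+\omega Z_j)-\rho\omega Y_{j-1}. \tag{5.3}$$
*If $\|Y_j-Y_*\|\le\|Z_j-Z_*\|$ for all $j\ge0$, then*
$$\|Z_j-Z_*\|\le\rho^j(1-\rho^2)^{-1/2}\|Y_*\|.$$

*Proof.* Let $S=(I-C^2)^{1/2}$, $U_0=0$, and $U_{j+1}=-\rho SY_j+\omega CU_j$. Induction gives $SU_j=CZ_j-\rho Y_{j-1}$ and
$$\begin{bmatrix}Z_{j+1}\\U_{j+1}\end{bmatrix}=\begin{bmatrix}C&S\\-S&C\end{bmatrix}\begin{bmatrix}\rho Y_j\\\omega U_j\end{bmatrix}.$$
By (5.2), the same relation holds for $Z_*$, $Y_*$, and $U_*=-\rho(I-\omega C)^{-1}SY_*$. The block matrix is orthogonal. Hence $\mathcal E_j=\|Z_j-Z_*\|^2+\|U_j-U_*\|^2$ satisfies $\mathcal E_{j+1}\le\rho^2\mathcal E_j$ and $\mathcal E_0\le\rho^2(\|Y_*\|^2+\mathcal E_0)$. ∎

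*In the product model,* let $W$ be any block of $k\ge0$ independent deflation vectors, with $AW$ known. Let $\Pi_W$ be the orthogonal projector onto $W^\perp$, and put
$$B_\sigma=B(A-\sigma I,\mathrm{span}\,W),\qquad K=A-\sigma I-B_\sigma\succeq0 .$$
The matrix $K$ has rank $k$ and is determined by $W$ and $AW$. Assume that we know bounds
$$\alpha\Pi_W\preceq B_\sigma\preceq\beta\Pi_W,\qquad 1/(p+1)\le\alpha<\beta. \tag{5.4}$$
Define
$$\gamma=\sqrt{\alpha\beta},\qquad \omega=\rho=\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha},\qquad C=\frac{(\alpha+\beta)\Pi_W-2B_\sigma}{\beta-\alpha},$$
and obtain $X_j$ and $Y_j$ from $Z_j$ by
$$(\gamma\Pi_W+K+\sigma I)X_j=F(X_j)+Z_j,\qquad Y_j=2\gamma\Pi_WX_j-Z_j. \tag{5.5}$$

*In the solve model,* define
$$\rho=\frac{\sqrt{2p+1}-1}{\sqrt{2p+1}+1},\qquad\omega=\rho^2,\qquad C=2A^{-1}-I,$$
so that $\sigma=2\rho/(1+\rho^2)$, and use
$$\sigma X_j=\rho F(X_j)+Z_j,\qquad Y_j=F(X_j)-\rho\sigma X_j. \tag{5.6}$$

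Equations (5.5) and (5.6) are solved column by column without access to $A$.

**ALGORITHM 5.2.** Block iteration for dependent right-hand sides.

1. *For each window, in order, Do:*
2. &emsp;*Set $Z_0=Y_{-1}=0$.*
3. &emsp;*For $j=0,1,\dots,j_{\max}$, Do:*
4. &emsp;&emsp;*Compute $X_j$ and $Y_j$ from (5.5) or (5.6).*
5. &emsp;&emsp;*Compute $Z_{j+1}$ from (5.3), using one round.*
6. &emsp;*EndDo*
7. &emsp;*Accept $X_{j_{\max}}$.*
8. *EndDo*

**THEOREM 5.3.** *Let $0<\varepsilon\le1/4$. For a suitable $j_{\max}$, Algorithm 5.2 computes every solution of (2.1) with error at most $\varepsilon$, using at most $p$ vectors per round. The number of rounds is*
$$O\Bigl(\frac\nu p\sqrt{\frac\beta\alpha}\,\ln\frac{(2+\beta)\nu}\varepsilon\Bigr)\ \text{ in the product model},\qquad O\Bigl(\frac\nu{\sqrt p}\ln\frac\nu\varepsilon\Bigr)\ \text{ in the solve model}.$$

*Proof.* Write $\delta X=X_j-X_*$, and define $\delta Y$, $\delta Z$, and $\delta F$ in the same way.

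In the product model take $Z_*=(\gamma\Pi_W-B_\sigma)X_*$ and $Y_*=(\gamma\Pi_W+B_\sigma)X_*$. With $\mu=(\sqrt\alpha+\sqrt\beta)^2/2$ we have
$$\gamma\Pi_W-B_\sigma=\mu\rho(C-\rho\Pi_W),\qquad\gamma\Pi_W+B_\sigma=\mu(\Pi_W-\rho C),$$
which gives (5.2). By induction, the columns of $Z_j$ and $Y_j$ lie in $W^\perp$. From (5.1) and (5.5),
$$\langle\delta Z,\Pi_W\delta X\rangle=\langle\delta Z,\delta X\rangle\ge\gamma\|\Pi_W\delta X\|^2+\langle K\delta X,\delta X\rangle .$$
This implies $\|\delta Y\|\le\|\delta Z\|$ and $\|\Pi_W\delta X\|\le\|\delta Z\|/\gamma$. It also gives
$$\langle(A-\sigma I)\delta X,\delta X\rangle\le\|\delta Z\|\,\|\Pi_W\delta X\|+(\beta-\gamma)\|\Pi_W\delta X\|^2\le\|\delta Z\|^2/\alpha .$$
Hence $\|\delta X\|\le(p+1)\|\delta Z\|$. Moreover, $\|Y_*\|\le2\beta\|AX_*\|$ and $1-\rho\ge\sqrt{\alpha/\beta}$.

In the solve model take $Z_*=(\sigma I-\rho A)X_*$ and $Y_*=(A-\rho\sigma I)X_*$. After multiplication by $A/(1+\rho^2)$, both sides of (5.2) equal $(A-\rho\sigma I)(\sigma I-\rho A)X_*$. By (5.1) and (5.6),
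$$\|\delta Z\|^2-\|\delta Y\|^2=(1-\rho^2)\bigl(\sigma^2\|\delta X\|^2-\|\delta F\|^2\bigr)\ge0$$
and $\sigma(1-\rho)\|\delta X\|\le\|\delta Z\|$. Moreover, $\|Y_*\|\le\|AX_*\|$ and $1-\rho\ge(2p+1)^{-1/2}$.

Lemma 5.1 thus applies in both models. The maps $f_s$ and $A^{-1}$ are nonexpansive. So if a window is started with an error of at most 1, its exact right-hand sides have norm at most 2, and $\|AX_*\|\le2\sqrt p$. Taking $j_{\max}$ of order $(1-\rho)^{-1}$ times the stated logarithm makes every column of $\delta X$ smaller than $\varepsilon/\nu$ in norm. The errors of the $\lceil\nu/p\rceil$ windows are not amplified, so they add up to at most $\varepsilon$. ∎

Theorem 4.4 with $T=pR$, and Theorem 5.3 with $k=0$, $\alpha=1/(p+1)$, and $\beta=2$, give the following result.

**COROLLARY 5.4.** *Let $\nu\ge3$, $1\le p\le\nu$, and $0<\varepsilon\le1/4$. Let $R\ge1$ be the least number of rounds in which a deterministic method with $p$ vectors per round solves (2.1) with error at most $\varepsilon$, for all dimensions, all admissible right-hand sides, and all $I\preceq A\preceq2I$. In either model,*
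$$c_1\frac{\nu}{\sqrt p\,\ln^{3/2}\nu}\le R\le c_2\frac{\nu}{\sqrt p}\ln\frac\nu\varepsilon$$
*with absolute constants $c_1,c_2>0$. In the solve model the same bounds hold for the class of all $A\succeq I$.*

## 6. Practical considerations

Suppose that the nonzero eigenvalues of $B(A,\mathrm{span}\,W)$ lie in $[a,b]$ with $a\ge1$, and put $\kappa=b/a$. Since $A/(p+1)\preceq A-\sigma I\preceq A$, we may take $\alpha=a/(p+1)$ and $\beta=b$ in (5.4). Up to a logarithm, Algorithm 5.2 then needs $\nu\sqrt{\kappa/p}$ rounds. For any $W$, this improves the sequential bound for Deflated-CG by a factor $\sqrt p$, at the price of $\sqrt p$ times as many products.

More is possible when deflation opens a gap above 1. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A$, and let $W$ consist of eigenvectors for the first $k$. Then we may take
$$\frac\beta\alpha=\frac{\lambda_n}{\lambda_{k+1}-1+1/(p+1)} .$$
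If $\lambda_{k+1}\ge2$, the bound on the number of rounds falls in proportion to $1/p$. The matrices of section 3 have no such gap, because more than $k$ of their eigenvalues lie at or very near 1 once the identity block is appended.

The algorithm stores $O(p+k)$ vectors, and the matrix in (5.5) is a multiple of the identity plus a term of rank at most $2k$. Line 4 evaluates the maps $f_s$ sequentially. Fewer rounds therefore save time only when the operations with $A$ dominate the cost. We have not analyzed rounding errors.

Some assumption on the dimension is necessary in Theorem 4.4, since one round of $n$ products reveals $A$. We have not tried to minimize the required dimension.

## 7. Conclusion

For nonexpansively dependent systems of large dimension, a deterministic method can reduce the number of rounds only by increasing the work. In the worst case the product of the two is at least of order $\nu^2/\ln^3\nu$, whatever is recycled between systems. Up to logarithmic factors, the resulting speedup $\sqrt p$ is attained for $p\le\nu$, with solves for any condition number and with products for bounded condition number. The lower bound does not cover randomized methods, and it does not determine the joint dependence on $p$ and a large condition number in the product model. Both questions remain open.
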